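\documentclass[11pt, reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\phi{\varphi}
\def\epsilon{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp dimension dependence in the central limit theorem for individual singular values of biinvariant random walks on $GL_n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $S_k$ be a product of independent $U_n(\mathbb F)$-biinvariant random matrices in $GL_n(\mathbb F)$. We determine how far Voit's central limit theorem for $2\ln\sigma_{sing}(S_k)$, taken one coordinate at a time, can be made uniform in $n$. Let $B^2$ be the variance predicted for a coordinate. If the factors have arbitrary nonrandom singular values, then, after an explicit shift of the centering, the Kolmogorov distance to the normal law is at most $C/B$ with an absolute constant $C$, and this order is attained. For random singular values, Lyapunov's condition together with $B/\ln n\to\infty$ implies asymptotic normality. For every $\alpha>0$ we construct walks which satisfy Lyapunov's condition and $B\sim\alpha\ln n$ but have a non-normal limit. We also show that the maximal distance between $2\ln\sigma_{sing}$ and the first moment function $m_{\bf 1}$ is asymptotic to $\pi\sqrt{2n/3}$ for $\mathbb F=\mathbb C$, and to a strictly larger multiple of $\sqrt n$ for $\mathbb F=\mathbb R$.
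\end{abstract}

\section{Introduction}

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and put $\theta:=1/2$ or $\theta:=1$ accordingly. For $n\ge2$ let $G:=GL_n(\mathbb F)$ and $K:=U_n(\mathbb F)$. We describe the ordered singular values of $g\in G$ by
$$x(g):=2\ln\sigma_{sing}(g)\in W_n:=\{x\in\mathbb R^n:\ x_1\ge\cdots\ge x_n\}.$$
Let $X_1,X_2,\ldots$ be independent $G$-valued random variables with $K$-biinvariant laws, and let $S_k:=X_1\cdots X_k$. For a common law $\nu$ with second moments, Voit \cite{V1} proved that $(x(S_k)-k\,m_{\bf 1}(\nu))/\sqrt k$ tends to $N(0,\Sigma^2(\nu))$, where both parameters are given by derivatives of the spherical functions of $(G,K)$. He first proves a central limit theorem (CLT) for the moment function $m_{\bf 1}(S_k)$, and then uses his Lemma 3.1(3), which states that
\begin{equation}\label{Dn}
D_n:=\sup_{g\in G}\|x(g)-m_{\bf 1}(g)\|<\infty .
\end{equation}
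In \cite{V1} and its sequel \cite{V2}, $n$ is fixed and the constants are unspecified. We find the asymptotic size of $D_n$, we prove a version of the CLT for each coordinate $x_j(S_k)$ with absolute constants, and we construct examples which show that this version is sharp.

We first recall the parameters. For a positive definite matrix $A$ with leading principal minors $\Delta_j(A)$ and $\Delta_0:=1$, put $p_j(A):=\Delta_j(A)/\Delta_{j-1}(A)$. Let $U$ be Haar distributed on $K$. For $x\in\mathbb R^n$ and $e^x:=\diag(e^{x_1},\ldots,e^{x_n})$ we define
$$H_j(x):=\ln p_j(U^*e^xU),\qquad \mu_j(x):=\E H_j(x),\qquad v_j(x):=\Var H_j(x),$$
and $\delta_j:=\mu_j-\mu_{j+1}$ for $j<n$. Functions of $x$ are regarded as functions on $G$ via $x=x(g)$. The Harish-Chandra integral for the spherical functions then reads $\phi_{i\rho+\lambda}(g)=\E e^{i\lambda\cdot H(g)}$. Thus $m_{\bf 1}(g)=\mu(g)$, and the $v_j(g)$ are the diagonal entries of the matrix $\Sigma^2(g)$ of \cite{V1}. The numbers $\mu_j(g)/2$ are the Lyapunov exponents of the walk whose steps are uniformly distributed on $KgK$. With the digamma function $\psi$ we also put
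$$b_j:=\psi(\theta(n+1-j))-\psi(\theta j).$$
Then $b_1>\cdots>b_n$, and $\ln u-1/u\le\psi(u)\le\ln u$ gives
\begin{equation}\label{b}
\Bigl|b_j-\ln\frac{n+1-j}{j}\Bigr|\le\frac{2}{\min(j,n+1-j)}.
\end{equation}

Fix $j$, assume that the $\mu_j(X_l)$ have third moments, and put
\begin{align*}
M&:=\sum_{l=1}^k\E\mu_j(X_l), & \tau^2&:=\sum_{l=1}^k\E v_j(X_l),\\
B^2&:=\tau^2+\sum_{l=1}^k\Var\mu_j(X_l), & \beta&:=\sum_{l=1}^k\E|\mu_j(X_l)-\E\mu_j(X_l)|^3 .
\end{align*}
For identically distributed steps, $M=k\,m_{\bf 1}(\nu)_j$ and $B^2=k\,\Sigma^2(\nu)_{jj}$. We write $\kappa(Y):=\sup_t|\PP(Y\le t)-\Phi(t)|$ for the Kolmogorov distance to $N(0,1)$. Throughout, $c$ and $C$ are positive \emph{absolute} constants which may change from line to line.

\begin{theorem}\label{clt}
Let $n\ge2$, $k\ge1$, $1\le j\le n$, $\beta<\infty$ and $B>0$. Then
\begin{equation}\label{general}
\kappa\Bigl(\frac{x_j(S_k)-M-b_j}{B}\Bigr)\le C\Bigl(\frac{\beta}{B^3}+\frac1B+\min\Bigl(\frac1{\tau^2},\frac{\ln n}{B}\Bigr)\Bigr).
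\end{equation}
In particular, if each $X_l$ has nonrandom singular values, then
\begin{equation}\label{fixed}
\kappa\Bigl(\frac{x_j(S_k)-M-b_j}{B}\Bigr)\le\frac CB .
\end{equation}
\end{theorem}

The bound (\ref{fixed}) applies to every singular value of $g_1U_1g_2U_2\cdots g_k$, where the $U_l$ are independent Haar matrices and $g_1,\ldots,g_k\in G$ are arbitrary. For such products it also gives a lower bound for the error under the centering of \cite{V1}, since it implies
$$\Bigl|\kappa\Bigl(\frac{x_j(S_k)-M}{B}\Bigr)-\Bigl(2\Phi\Bigl(\frac{|b_j|}{2B}\Bigr)-1\Bigr)\Bigr|\le\frac CB .$$
Hence, along any sequence of such products with $B\to\infty$, the unshifted CLT for the largest singular value holds if and only if $B/\ln n\to\infty$.

For general steps, (\ref{general}) gives the CLT, with or without the shift, when $\beta/B^3\to0$ and $B/\ln n\to\infty$. Here no change of normalization removes the logarithm.

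\begin{theorem}\label{examples}
Let $j=1$.
\begin{enumerate}
\item[\rm(1)] For each $n\ge2$ and all $k\ge k_0(n)$ there is $g\in G$ such that the walk with steps uniform on $KgK$ satisfies $B^2\ge ck$ and $\kappa((x_1(S_k)-M-b_1)/B)\ge c/B$.
\item[\rm(2)] For each $\alpha>0$ there are biinvariant laws $\nu_n$ on $GL_n(\mathbb F)$ and integers $k=k_n$ such that, as $n\to\infty$, the associated walks satisfy $B\sim\alpha\ln n$, $\beta/B^3\to0$, and
$$\frac{x_1(S_k)-M}{B}\longrightarrow e^{-1}N(0,1)+(1-e^{-1})\,N\Bigl(\frac1{2\alpha},1\Bigr)$$
in distribution, the limit being a mixture. No affine normalization of $x_1(S_k)$ tends to $N(0,1)$.
\end{enumerate}
\end{theorem}

The reason why (\ref{fixed}) needs neither a moment condition nor a separation of the Lyapunov exponents is that both are automatic.

\begin{theorem}\label{gap}
For all $n\ge2$, $g\in G$, $1\le j<n$ and $i\in\{j,j+1\}$,
$$c\min(1,\delta_j(g))\le v_i(g)\le C\min(1,\delta_j(g)),\qquad \E|H_i(g)-\mu_i(g)|^3\le Cv_i(g).$$
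\end{theorem}

Our last result concerns the constant in (\ref{Dn}).

\begin{theorem}\label{dist}
If $\mathbb F=\mathbb C$, then $D_n^2\le2\pi^2n/3$ for all $n$, and $D_n^2/n\to2\pi^2/3=6.579\ldots$. If $\mathbb F=\mathbb R$, then $D_n^2/n$ converges to a finite limit which is larger than $6.66$.
\end{theorem}

We do not determine the real limit. Matrices whose singular values are all far apart only reach the distance $\|b\|\sim\pi\sqrt{n/3}$. In the complex case, nearly extremal matrices have many widely separated singular values, each of high multiplicity.

Let us compare this with earlier work. For fixed $n$, the reduction of invariant matrix products to sums of independent variables is classical; see \cite{N}, \cite{V1}, \cite{Re}. Berry--Esseen bounds in fixed dimension are known without any invariance, with constants that depend on the law of the steps; see \cite{CDMP}, \cite{CSXZ}. A universal shift of the type $b_j$ appears for fixed $n$ in the expansion of the expected logarithmic singular values in \cite{HGCB}.

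For growing $n$, the closest results are those of Hanin and Paouris \cite{HP} on real Gaussian factors and of Dong \cite{D} on truncated Haar matrices. They treat the joint law of the leading singular values, which we do not. For the largest singular value their error bounds are of order at least $(\ln n)/B$, and \cite[Remark 1.4]{HP} suggests that the logarithms should not be needed. For complex Gaussian factors, the transition to normal fluctuations was found from determinantal formulas in \cite{ABK} and \cite{LWW}. The idea of comparing the width of the exponents with their spacing is taken from \cite{ABK}. Ahn \cite{A} treats the critical regime $k\asymp n$ for complex invariant factors whose singular values stay in a compact subset of $]0,\infty[$. We know of no earlier normal approximation that is uniform over all dimensions, spectra and indices.

Section 2 compares $\mu(x)$ with $x$ and contains the proof of Theorem \ref{dist}. Theorem \ref{gap} is proved in Section 3 by means of a correlation inequality from the appendix. Theorems \ref{clt} and \ref{examples} follow in Section 4.

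\section{The first moment function and the singular spectrum}

We begin with three standard facts. First,
\begin{equation}\label{min}
p_j(A)=\inf\{w^*Aw:\ w\in\mathbb F^n,\ w_j=1,\ w_i=0\text{ for }i>j\}.
\end{equation}
This extends $p_j$ to positive semidefinite matrices. It shows that $p_j$ is increasing, concave, homogeneous of degree one, and continuous along decreasing sequences.

Second, if $J$ is the permutation matrix which reverses the coordinates, Jacobi's identity for complementary minors gives $1/p_j(A)=p_{n+1-j}(JA^{-1}J)$. Thus
\begin{equation}\label{dual}
(H_j(-x))_j\overset d=(-H_{n+1-j}(x))_j,\qquad b_{n+1-j}=-b_j .
\end{equation}
We call this \emph{duality}. The law of $H(x)$ does not depend on the order of the $x_i$.

Third, let $\gamma_r$ denote a gamma variable with shape $\theta r$ and scale $1$. Let $Z$ be an $n\times n$ matrix with independent isotropic Gaussian entries in $\mathbb F$, scaled so that $|Z_{il}|^2\overset d=\gamma_1$. The QR decomposition of $Z$ shows that for positive semidefinite $a$,
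\begin{equation}\label{gauss}
p_j(Z^*aZ)\overset d=\gamma_{n+1-j}\cdot p_j(U^*aU)
\end{equation}
with independent factors.

We compare $H_j(x)+b_j$ with the number $t_j=t_j(x)$ defined by
$$F_x(t_j)=j-\tfrac12,\qquad\text{where}\quad F_x(t):=\sum_{i=1}^n\frac1{1+e^{t-x_i}}.$$
This is a discrete form of the $S$-transform equation which describes the Lyapunov exponents as $n\to\infty$; see \cite{N}, \cite{HM}. It is compatible with duality, because $t_{n+1-j}(-x)=-t_j(x)$.

\begin{lemma}\label{level}
For all $n$, $x\in\mathbb R^n$ and $j$, we have $\E\exp(|H_j(x)+b_j-t_j|/4)\le C$. Consequently
$$|\mu_j(x)+b_j-t_j|\le C,\qquad \E\exp(|H_j(x)-\mu_j(x)|/4)\le C.$$
\end{lemma}

\begin{proof}
By duality it suffices to bound $\E\exp(-(H_j+b_j-t_j)/4)$. For $a\in[0,\infty[^n$ put
$$\Psi(a):=\E\,p_j(U^*\diag(a)U)^{-1/4}\in\ ]0,\infty].$$
By (\ref{min}), $\Psi$ is symmetric, decreasing and convex. By Jacobi's identity, it is also a concave function of $(1/a_1,\ldots,1/a_n)$ on $]0,\infty[^n$. So $\Psi(a)$ does not decrease when the positive entries of $a$ are replaced by their harmonic mean; zero entries are handled by monotone convergence. Moreover, (\ref{gauss}) gives for $j\le N\le n$
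\begin{equation}\label{proj}
\Psi(\underbrace{1,\ldots,1}_{N},0,\ldots,0)=\frac{\E\gamma_{N+1-j}^{-1/4}}{\E\gamma_{n+1-j}^{-1/4}}\le C\Bigl(\frac{n+1-j}{N+1-j}\Bigr)^{1/4}.
\end{equation}

After adding a constant to all $x_i$ we may assume $t_j=\ln2$. Put $a_i:=e^{x_i}$, let $r$ be the number of $a_i\ge1$, and let
$$V:=\sum_{a_i\ge1}\frac1{a_i},\qquad V':=\sum_{a_i<1}a_i,\qquad q:=\lfloor V'\rfloor,\qquad N:=r+q.$$
Then
$$j-\frac12=\sum_{i=1}^n\frac{a_i}{a_i+2}\le r-\frac23V+\frac12V'<r-\frac23V+\frac{q+1}2 .$$
Hence $N+1-j>(V+q)/2$, and in particular $N\ge j$.

The vector of the entries $a_i<1$ is a convex combination of permutations of $(1,\ldots,1,V'-q,0,\ldots,0)$ with $q$ ones. So $\Psi$ does not decrease if these entries are replaced by $q$ ones and zeros. The $N$ positive entries which remain have harmonic mean $N/(V+q)$. By (\ref{proj}) and (\ref{b}),
$$\Psi(a)\le C\Bigl(\frac{V+q}{N}\cdot\frac{n+1-j}{N+1-j}\Bigr)^{1/4}\le C\Bigl(\frac{n+1-j}{j}\Bigr)^{1/4}\le Ce^{b_j/4}.$$
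This is the required bound.
\end{proof}

For $x\in W_n$ we now consider
$$d(x):=\mu(x)+b-x .$$
The definitions make sense for $n=1$ as well, and then $d=0$.

\begin{lemma}\label{d-bound}
There is an absolute constant $C_0$ such that for all $n\ge2$ and $x\in W_n$:
\begin{enumerate}
\item[\rm(1)] $|d_j(x)|\le C\ln n$ for all $j$.
\item[\rm(2)] $|d_j(x)|\le C$ if $\delta_r(x)\ge C_0$ for all $r\in\{j-1,j\}\cap\{1,\ldots,n-1\}$.
\item[\rm(3)] $\|d(x)\|\le C\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{level} we may replace $d_j$ by $t_j-x_j$.

(1) From $j-\frac12\ge j/(1+e^{t_j-x_j})$ we get $x_j-t_j\le\ln(2j-1)$. Duality bounds $t_j-x_j$.

(2) By Lemma \ref{level} and $b_r>b_{r+1}$, we can choose $C_0$ such that $\delta_r\ge C_0$ implies $t_r-t_{r+1}>2$. Normalize $t_j=0$ and suppose that $x_j>2$. Then $j\ge2$ by the proof of (1). With $a_i:=e^{x_i}$ and $u:=\sum_{i\le j}(1+a_i)^{-1}$, the equation for $t_j$ says
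$$\sum_{i>j}\frac{a_i}{1+a_i}=u-\frac12\ge0 .$$
As $6/(6+a)\ge3/(1+a)$ for $a\ge4$, we obtain $F_x(\ln6)\le j-3u+(u-\frac12)\le j-\frac32$. Thus $t_{j-1}\le\ln6<2$, a contradiction. So $x_j-t_j\le2$, and $t_j-x_j\le2$ by duality.

(3) Let $I$ be uniform on $\{1,\ldots,n\}$. Let $L$ be an independent logistic variable, so that $\PP(L>t)=1/(1+e^t)$, $\E L=0$ and $\E L^2=\pi^2/3$. The decreasing quantile function of $x_I+L$ is $h(u):=F_x^{-1}(nu)$. Since the monotone coupling minimizes the $L^2$-distance,
$$\sum_{j=1}^n\int_{(j-1)/n}^{j/n}(h(u)-x_j)^2\,du\le\pi^2/3 .$$
At the midpoint of the $j$-th interval, $h$ equals $t_j$. By monotonicity, $|h-x_j|\ge|t_j-x_j|$ on one half of this interval. Hence $\|t-x\|^2\le2\pi^2n/3$.
\end{proof}

\begin{lemma}\label{blocks}
\begin{enumerate}
\item[\rm(1)] For $x\in W_n$ and $1\le r\le n$, we have $d_1(x)+\cdots+d_r(x)\ge0$, with equality for $r=n$.
\item[\rm(2)] For $y\in W_r$ and $z\in W_{n-r}$, we have $d(y,z-s(1,\ldots,1))\to(d(y),d(z))$ as $s\to\infty$.
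\end{enumerate}
\end{lemma}

\begin{proof}
As $\E\ln\gamma_r=\psi(\theta r)$, (\ref{gauss}) gives
\begin{equation}\label{d-gauss}
d_j(x)=\E\ln p_j(Z^*e^xZ)-\psi(\theta j)-x_j .
\end{equation}
Let $Z_r$ be the upper left $r\times r$ block of $Z$. Then $\Delta_r(Z^*e^xZ)\ge e^{x_1+\cdots+x_r}|\det Z_r|^2$, with equality for $r=n$, and $\E\ln|\det Z_r|^2=\sum_{j\le r}\psi(\theta j)$. This proves (1). For the coordinates $j\le r$, (2) follows from (\ref{d-gauss}) by monotone convergence. For the others it follows by duality, because $d$ is unchanged when a constant is added to all $x_i$.
\end{proof}

The next lemma rewrites Forrester's determinant formula \cite[Proposition 2]{F2} in terms of order statistics. For $j=1$ it is equivalent to an integral formula of Kargin \cite{Ka}.

\begin{lemma}\label{order}
Let $\mathbb F=\mathbb C$ and $x\in W_n$. Let $L_1,\ldots,L_n$ be independent logistic variables, and let $Y_1\ge\cdots\ge Y_n$ be the numbers $x_i+L_i$ in decreasing order. Then $\mu(x)+b=\E Y$. In particular, $\|d(x)\|^2\le\pi^2n/3$.
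\end{lemma}

\begin{proof}
By continuity we may assume that the $a_i:=e^{x_i}$ are distinct. The Gelfand--Naimark formula (see \cite[Section 2]{A}) gives
$$\E e^{z\cdot H(x)}=\prod_{i<l}\frac{l-i}{l-i+z_i-z_l}\cdot\frac{\det(a_i^{n-l+z_l})_{i,l}}{\det(a_i^{n-l})_{i,l}} .$$
For a function $f$, let $\ell(f)$ be the coefficient of $u^{n-j}$ in the polynomial of degree less than $n$ which interpolates $f$ at $a_1,\ldots,a_n$. We differentiate with respect to $z_j$ at $z=0$. Since $\sum_{l\ne j}(l-j)^{-1}=b_j$, Cramer's rule yields
$$\mu_j(x)+b_j=\ell(u^{n-j}\ln u)=\int_0^\infty\Bigl(\frac1{1+s}-\ell\Bigl(\frac{u^{n-j}}{u+s}\Bigr)\Bigr)\,ds .$$
Write $Q(u):=\prod_i(u-a_i)=\sum_l(-1)^le_lu^{n-l}$. The interpolation polynomial of $1/(u+s)$ is $(1-Q(u)/Q(-s))/(u+s)$. As $\ell$ vanishes on polynomials of degree less than $n-j$, we get
$$\ell\Bigl(\frac{u^{n-j}}{u+s}\Bigr)=(-s)^{n-j}\,\ell\Bigl(\frac1{u+s}\Bigr)=\frac1s\cdot\frac{\sum_{l<j}e_ls^{n-l}}{\prod_i(s+a_i)}=\frac1s\,\PP(Y_j\le\ln s).$$
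The last step uses $\PP(x_i+L_i>\ln s)=a_i/(s+a_i)$. Therefore
$$\mu_j(x)+b_j=\int_{\mathbb R}\bigl(\PP(L_1\le t)-\PP(Y_j\le t)\bigr)\,dt=\E Y_j .$$
Sorting does not increase Euclidean distances, so $\|d(x)\|^2\le\E\|Y-x\|^2\le\sum_i\E L_i^2=\pi^2n/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dist}]
Let $\Lambda:=\sup\{\|d(y)\|^2/r:\ r\ge1,\ y\in W_r\}$, which is finite by Lemma \ref{d-bound}(3). We claim that
\begin{equation}\label{limit}
D_n^2/n\longrightarrow\pi^2/3+\Lambda .
\end{equation}
We have $x-\mu(x)=b-d(x)$, and by (\ref{b}),
$$\frac{\|b\|^2}{n}\longrightarrow\int_0^1\Bigl(\ln\frac{1-u}u\Bigr)^2du=\frac{\pi^2}3 .$$
By summation by parts and Lemma \ref{blocks}(1),
\begin{equation}\label{abel}
b\cdot d=\sum_{i=1}^{n-1}(b_i-b_{i+1})(d_1+\cdots+d_i)\ge0 .
\end{equation}
Hence $D_n^2\le\|b\|^2+\Lambda n$.

Conversely, fix $y\in W_r$. Let $d^*:=(d(y),\ldots,d(y),0,\ldots,0)\in\mathbb R^n$ contain $\lfloor n/r\rfloor$ copies of $d(y)$. By repeated use of Lemma \ref{blocks}(2), $d^*$ is a limit of vectors $d(x)$ with $x\in W_n$. Its partial sums are bounded independently of $n$, so $b\cdot d^*=O(\ln n)$ by (\ref{abel}). Thus
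$$D_n^2/n\ge\|b-d^*\|^2/n\longrightarrow\pi^2/3+\|d(y)\|^2/r,$$
and (\ref{limit}) follows.

Since $d(0)=b$, we have $\Lambda\ge\pi^2/3$ and $D_n^2\le2\Lambda n$. For $\mathbb F=\mathbb C$, Lemma \ref{order} gives $\Lambda=\pi^2/3$. For $\mathbb F=\mathbb R$, the choice $y=0\in W_6$ gives
$$\Lambda\ge\frac13\Bigl(\bigl(\tfrac32+2\ln2\bigr)^2+\bigl(\tfrac83-2\ln2\bigr)^2+(2\ln2-1)^2\Bigr)>3.373,$$
while $\pi^2/3>3.289$.
\end{proof}

\begin{remark}
The best constant $D_n'$ in the estimate $|\phi_{i\rho+\lambda}(g)-e^{i\lambda\cdot x(g)}|\le D_n'\|\lambda\|$ (compare \cite[Corollary 3.2]{V1}) also has exact order $\sqrt n$. Differentiation at $\lambda=0$ gives $D_n'\ge D_n$, and Lemma \ref{level} gives $D_n'\le\sup_x\E\|H(x)-x\|\le D_n+C\sqrt n$, the supremum being taken over $W_n$.
\end{remark}

\section{Proof of the comparison of variances and gaps}

We first treat $j=1$ and then reduce the general case to it. We use the even convex function $f(u):=\sqrt{1+u^2}-1$, which satisfies $f(u)\le u^2/2$ and $|f'|\le1$.

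\begin{lemma}\label{first}
Let $n\ge2$, $x\in\mathbb R^n$, $A:=U^*e^xU$ and $\epsilon=\epsilon(x):=\Var(A_{11})/(\E A_{11})^2$. Then:
\begin{enumerate}
\item[\rm(1)] $\epsilon\le2$, and $\E|H_1-\mu_1|^p\le C\epsilon$ for $p=2,3$.
\item[\rm(2)] $\E f(H_1-s)\ge c\epsilon$ for all $s\in\mathbb R$.
\item[\rm(3)] $c\epsilon\le\delta_1\le C\epsilon(1+\delta_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\epsilon>0$ and $\sum_ia_i=n$ for $a_i:=e^{x_i}$, so that $\E A_{11}=1$. We write $\|\cdot\|_p$ for $L^p$-norms and use the elementary inequality
\begin{equation}\label{log}
|\ln u|\le2|u-1|(1+|\ln u|)\qquad(u>0).
\end{equation}

(1) We have $\gamma_n\cdot(A_{11}-1)\overset d=\sum_i(a_i-1)(|Z_{i1}|^2-\theta)$, with independent factors on the left. Hence $\epsilon=\sum_i(a_i-1)^2/(n(\theta n+1))\le2$. By the Marcinkiewicz--Zygmund inequality, the $L^6$-norm of the right side is at most $C$ times its $L^2$-norm. Since $\|\gamma_n\|_6\ge\|\gamma_n\|_2$, it follows that
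\begin{equation}\label{six}
\|A_{11}-1\|_6\le C\sqrt\epsilon .
\end{equation}
The convexity of $\Psi$ and (\ref{proj}) for $j=1$ give $\E A_{11}^{-1/4}\le\Psi(n,0,\ldots,0)\le C$. Together with $\E A_{11}=1$, this shows $\|\ln A_{11}\|_6\le C$. Now (\ref{log}), (\ref{six}) and H\"older's inequality give $\|H_1\|_3\le C\sqrt\epsilon$, and (1) follows.

(2) Let $A'$ be an independent copy of $A$. By (\ref{six}) and the Paley--Zygmund inequality, $\PP(|A_{11}-A'_{11}|\ge\sqrt\epsilon)\ge c_1$ with an absolute $c_1>0$. By Markov's inequality, both variables are at most $4/c_1$ with probability at least $1-c_1/2$. So $|\ln A_{11}-\ln A_{11}'|\ge c_1\sqrt\epsilon/4$ with probability at least $c_1/2$. Hence $\PP(|H_1-s|\ge c_1\sqrt\epsilon/8)\ge c_1/4$ for every $s$, which proves (2).

(3) Put $\zeta:=|A_{12}|^2/(A_{11}A_{22})\in[0,1[$. Then $\ln(1-\zeta)=H_2-\ln A_{22}$ and $\ln A_{22}\overset d=H_1$. With Lemma \ref{level} we get
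$$\delta_1=\E|\ln(1-\zeta)|,\qquad\|\ln(1-\zeta)\|_2\le\delta_1+C .$$
By invariance, $2\operatorname{Re}A_{12}$ has the law of $A_{11}-A_{22}$, and so has $2\operatorname{Im}A_{12}$ if $\mathbb F=\mathbb C$. The $A_{ii}$ are exchangeable with constant sum, so $\E A_{11}A_{22}\le1$. Therefore $\E|A_{12}|^2\ge\epsilon/2$, while $\|A_{12}\|_4\le C\sqrt\epsilon$ by (\ref{six}). H\"older's inequality gives $\E|A_{12}|\ge c\sqrt\epsilon$, and then
$$c\epsilon\le(\E|A_{12}|)^2\le\E\zeta\cdot\E A_{11}A_{22}\le\delta_1 .$$
For the upper bound we distinguish whether $\min(A_{11},A_{22})\ge1/2$ or not, and find
$$\zeta\le4\bigl(|A_{12}|^2+(A_{11}-1)^2+(A_{22}-1)^2\bigr).$$
Thus $\|\zeta\|_2\le C\epsilon$. Now apply (\ref{log}) with $u=1-\zeta$ and the Cauchy--Schwarz inequality.
\end{proof}

Next fix $x$ and $j<n$, and let $A:=U^*e^xU$. Let $A'$ be the Schur complement of the upper left $(j-1)\times(j-1)$ block of $A$, and let $y\in W_{n+1-j}$ consist of the logarithms of its eigenvalues. The law of $A'$ is invariant under conjugation by $U_{n+1-j}(\mathbb F)$, and $p_i(A')=p_{j-1+i}(A)$. Hence the conditional law of $(H_j,\ldots,H_n)$ given $y$ is that of $H(y)$. Quantities without an argument refer to $x$. In particular,
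$$\delta_1(y)=\E(H_j-H_{j+1}\mid y)\ge0,\qquad\E\delta_1(y)=\delta_j .$$
The next lemma controls the whole fluctuation of $H_j$ by its conditional fluctuation and the conditional gap.

\begin{lemma}\label{compare}
Let $\xi:=H_j-\mu_j$ and $R:=2(H_j-\mu_1(y))+\delta_1(y)-\delta_j$. Then $\E h(\xi)\le\E h(R)$ for every convex $h\in C^1(\mathbb R)$.
\end{lemma}

\begin{proof}
Let $z\in W_j$ consist of the logarithms of the eigenvalues of the upper left $j\times j$ block of $A$. Given $z$, the vector $(H_1,\ldots,H_j)$ has the law of $H(z)$. By (\ref{min}), $\E(h'(\xi)\mid z)$ is a continuous increasing function of $z$, and so is $H_1+\cdots+H_j=z_1+\cdots+z_j$. Lemma \ref{assoc} in the appendix gives
$$\Cov(h'(\xi),\,H_1+\cdots+H_j)\ge0 .$$
In the same way, $\E(h'(\xi)\mid y)$ and $s(y):=\sum_{i\ge3}\mu_i(y)$ are continuous increasing functions of $y$, so that
$$\Cov(h'(\xi),\,s(y))\ge0 .$$
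The sum $H_1+\cdots+H_{j-1}+\mu_1(y)+\mu_2(y)+s(y)$ equals the constant $\ln\det A$. Adding the two inequalities, we obtain
$$\Cov\bigl(h'(\xi),\,H_j-\mu_1(y)-\mu_2(y)\bigr)\ge0 .$$
The second argument differs by a constant from the centered variable $R-\xi$. By convexity,
$$\E h(R)\ge\E h(\xi)+\E\bigl(h'(\xi)(R-\xi)\bigr)\ge\E h(\xi).$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $1\le j\le n$, $\xi:=H_j-\mu_j$ and $\eta:=\E f(\xi)\le v_j$.

\emph{Step 1: $\eta\le C\delta_j$ if $j<n$, and $\eta\le C\delta_{j-1}$ if $j>1$.}
For $j<n$ we use Lemma \ref{compare}, and then Lemma \ref{first}(1) and (3) conditionally on $y$:
$$\eta\le\E f(R)\le2\E(H_j-\mu_1(y))^2+\E|\delta_1(y)-\delta_j|\le C\E\epsilon(y)+2\delta_j\le C\delta_j .$$
The second claim is dual to the first.

\emph{Step 2: $\E|\xi|^p\le C\eta$ for $p=2,3$.}
By duality it suffices to prove, for all $j$, the same bound for the negative part $\xi_-$. For $j=n$ it follows from duality and Lemma \ref{first}(1) and (2). Let $j<n$. Applying Lemma \ref{first}(2) conditionally on $y$ with $s=\mu_j$, we get
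\begin{equation}\label{eps}
\E\epsilon(y)\le C\eta .
\end{equation}
By Jensen's inequality and Lemma \ref{level}, $\|\delta_1(y)\|_2\le\|H_j-H_{j+1}\|_2\le\delta_j+C$. So Lemma \ref{first}(3), the Cauchy--Schwarz inequality and $\epsilon(y)\le2$ give
\begin{equation}\label{sqrt}
\delta_j=\E\delta_1(y)\le C\sqrt\eta\,(1+\delta_j).
\end{equation}
Hence there is an absolute $\eta_0\in\ ]0,1]$ such that $\eta\le\eta_0$ implies $\delta_j\le C\sqrt\eta$. If $\eta>\eta_0$, the claim follows from Lemma \ref{level}. If $\eta\le\eta_0$, we use $R_-\le2|H_j-\mu_1(y)|+\delta_j$, which holds because $\delta_1(y)\ge0$. Lemmas \ref{compare} and \ref{first}(1) and (\ref{eps}) then yield
$$\E\xi_-^p\le\E R_-^p\le C(\E\epsilon(y)+\delta_j^p)\le C\eta .$$

Steps 1 and 2, together with $v_j\le C$ from Lemma \ref{level}, prove both upper bounds of the theorem.

\emph{Step 3: the lower bound.}
Let $j<n$. If $\delta_j\ge1$, then $v_j\ge\eta\ge c$ by (\ref{sqrt}). If $\delta_j<1$, the upper bounds for $i=j,j+1$ imply
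$$\E\delta_1(y)^3\le\E|H_j-H_{j+1}|^3\le C\delta_j .$$
So there is an absolute $C_1$ with $\E(\delta_1(y)\mathbf 1_{\{\delta_1(y)>C_1\}})\le\delta_j/2$. By Lemma \ref{first}(3) and (\ref{eps}),
$$\delta_j/2\le\E\bigl(\delta_1(y)\mathbf 1_{\{\delta_1(y)\le C_1\}}\bigr)\le C\E\epsilon(y)\le Cv_j .$$
The lower bound for $v_{j+1}$ follows by duality.
\end{proof}

\section{Proof of the central limit theorem and of its optimality}

Let $T:=H(S_k)$, formed with a Haar matrix independent of the walk. As in \cite{V1}, the product formula for spherical functions gives $\E\phi_{i\rho+\lambda}(S_k)=\prod_l\E\phi_{i\rho+\lambda}(X_l)$ for $\lambda\in\mathbb R^n$. This is an identity of characteristic functions, and it says that
\begin{equation}\label{sum}
T\overset d=H(X_1)+\cdots+H(X_k)
\end{equation}
with independent summands.

\begin{proof}[Proof of Theorem \ref{clt}]
Put $\omega:=\beta/B^3+1/B$. By (\ref{sum}), $T_j$ has mean $M$ and variance $B^2$. By Theorem \ref{gap}, the third absolute central moments of its summands add up to at most $C(\beta+\tau^2)$. The Berry--Esseen theorem for independent summands \cite[Section XVI.5]{Fe} gives $\kappa((T_j-M)/B)\le C\omega$.

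We next pass from $T_j$ to $Y:=\mu_j(S_k)$. By Lemma \ref{level},
$$\PP(|T_j-Y|\ge u\mid S_k)\le Ce^{-u/4}\qquad(u\ge0).$$
Choose an absolute $u_0$ for which the right side is at most $1/2$. Then for all $s\in\mathbb R$,
$$\PP(s\le Y\le s+1)\le2\,\PP(s-u_0\le T_j\le s+1+u_0)\le C\omega .$$
Summing over unit intervals, we obtain
$$|\PP(Y\le s)-\PP(T_j\le s)|\le\PP(|T_j-Y|\ge|Y-s|)\le C\,\E e^{-|Y-s|/4}\le C\omega .$$
Thus $\kappa((Y-M)/B)\le C\omega$. Since $x_j(S_k)-b_j=Y-d_j(S_k)$, we get for every $u>0$
\begin{equation}\label{transfer}
\kappa\Bigl(\frac{x_j(S_k)-M-b_j}B\Bigr)\le C\omega+\frac uB+\PP(|d_j(S_k)|>u).
\end{equation}
By Lemma \ref{d-bound}(1), the last term vanishes for $u=C\ln n$. This gives the bound $C(\omega+(\ln n)/B)$.

By (\ref{transfer}) and Lemma \ref{d-bound}(2), the bound $C(\omega+\tau^{-2})$ will follow from
\begin{equation}\label{small-gap}
\PP(\delta_r(S_k)<C_0)\le C/\tau^2\qquad\text{for } r\in\{j-1,j\}\cap\{1,\ldots,n-1\}.
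\end{equation}
We condition on $x(X_1),\ldots,x(X_k)$. The steps remain independent and biinvariant, so (\ref{sum}) holds conditionally. Now $\delta_r(S_k)$ is the average of $T_r-T_{r+1}$ over the independent Haar matrix. Hence its conditional mean is $\Gamma:=\sum_l\delta_r(X_l)$, and by Theorem \ref{gap} its conditional variance is at most
$$2\sum_{l=1}^k\bigl(v_r(X_l)+v_{r+1}(X_l)\bigr)\le C\Gamma .$$
So the conditional probability of $\delta_r(S_k)<C_0$ is at most $C/\Gamma$. This is Chebyshev's inequality if $\Gamma\ge2C_0$, and it is trivial otherwise.

Theorem \ref{gap} also gives $\Gamma\ge cV$ for $V:=\sum_lv_j(X_l)$. The summands of $V$ are independent and lie in $[0,C]$, and $\E V=\tau^2$. Therefore $\Var V\le C\tau^2$ and $\PP(V<\tau^2/2)\le C/\tau^2$. This proves (\ref{small-gap}), and with it (\ref{general}).

For nonrandom singular values, $\beta=0$ and $\tau=B$. Then (\ref{fixed}) follows from (\ref{general}) if $B\ge1$, and it is trivial if $B<1$.
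\end{proof}

\begin{proof}[Proof of Theorem \ref{examples}]
Let $w:=|U_{11}|^2$. This is a beta variable with parameters $\theta$ and $\theta(n-1)$.

(1) The $r$-th cumulant of $\ln w$ is $\psi^{(r-1)}(\theta)-\psi^{(r-1)}(\theta n)$. So its mean is $-b_1$, its variance lies in $[c,C]$, and its third cumulant is at most $-c$. Let $w_1,w_2,\ldots$ be independent copies of $w$, and put $Y_k:=\sum_{l<k}(\ln w_l+b_1)$. The one-term Edgeworth expansion for nonlattice laws \cite[Section XVI.4]{Fe} gives
$$|\PP(Y_k\le0)-\tfrac12|\ge c/\sqrt k\qquad(k\ge k_0(n)).$$
Fix such a $k\ge2$, take $g:=\diag(1,s,\ldots,s)$, and let $s\downarrow0$. With independent Haar matrices $U_l$,
$$x_1(S_k)\overset d=\ln\|gU_1g\cdots U_{k-1}g\|^2\longrightarrow\sum_{l<k}\ln|(U_l)_{11}|^2 .$$
Moreover, $H_1(g)=\ln(w+s^2(1-w))$ tends to $\ln w$ in $L^2$. Thus $M\to-kb_1$, $B^2\to k\Var\ln w$, and $x_1(S_k)-M-b_1$ tends in distribution to $Y_k$, which has no atoms. Every sufficiently small $s$ therefore has the required properties.

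(2) Let $k:=\lceil\alpha^2\ln^2n\rceil$ and $g:=\diag(n^{1/4},1,\ldots,1)$. We take the steps
$$X_l:=e^{\zeta_l/2}\,U_l\,g^{\chi_l}\,U_l' .$$
Here $U_l,U_l'$ are Haar matrices, $\zeta_l$ is standard normal, $\chi_l$ is a Bernoulli variable with mean $1/k$, and all these variables are independent. We have
$$0\le H_1(g)=\ln(1+(\sqrt n-1)w)\le\sqrt n\,w,\qquad\text{so}\quad\E H_1(g)^2\le3/n .$$
As $\mu_1(X_l)=\zeta_l+\chi_l\mu_1(g)$ and $v_1(X_l)=\chi_lv_1(g)$, it follows that $M\to0$, $B^2=k+o(1)$ and $\beta\le Ck$. Hence $B\sim\alpha\ln n$ and $\beta/B^3\to0$.

Let $N:=\sum_l\chi_l$. Moving the Haar matrices to the right, we see that $x_1(S_k)$ has the law of $\sum_l\zeta_l+2\ln\|P_N\|$, where
$$P_m:=\prod_{i=1}^m\bigl(I_n+(n^{1/4}-1)u_iu_i^*\bigr)$$
and the $u_i$ are uniform unit vectors, independent of each other and of the $\zeta_l,\chi_l$.

Let $m\ge1$. The matrix $P_m$ preserves the span of $u_1,\ldots,u_m$, is the identity on its orthogonal complement, and has determinant $n^{m/4}$. Hence $\|P_m\|\ge n^{1/4}$. In the other direction, $\E|u^*u_i|\le n^{-1/2}$ for every fixed unit vector $u$, so expanding the product gives
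$$\E\|P_m\|\le1+\sum_{r=1}^m\binom mr n^{r/4}n^{-(r-1)/2}\le2^mn^{1/4}.$$
The law of $N$ tends to the Poisson law with mean $1$. It follows that $2\ln\|P_N\|-\frac12\ln n\cdot\mathbf 1_{\{N\ge1\}}$ is bounded in probability. Division by $B$ gives the stated limit.

The characteristic function of this limit is $e^{-t^2/2}$ times a nonconstant periodic function, and the periodic factor has nonconstant modulus. So the limit is not normal, and the last assertion follows from the convergence of types theorem.
\end{proof}

\section{Appendix}

It remains to prove the correlation inequality used in Lemma \ref{compare}. We call a bounded random vector $z$ in $W_r$ \emph{associated} if $\Cov(f_1(z),f_2(z))\ge0$ for all continuous $f_1,f_2$ which are increasing for the coordinatewise order. We rely on two known results.

The first describes corners of invariant matrices; see \cite[Section 4.2]{F1} or \cite{Ne}. Let $a_1>\cdots>a_{r+1}$, and let $V$ be Haar distributed on $U_{r+1}(\mathbb F)$. Then the ordered eigenvalues of the upper left $r\times r$ block of $V^*\diag(a)V$ have a density proportional to
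\begin{equation}\label{DA}
\prod_{1\le i<l\le r}(u_i-u_l)\prod_{i=1}^r\prod_{l=1}^{r+1}|u_i-a_l|^{\theta-1}\qquad\text{on}\quad\prod_{i=1}^r\ ]a_{i+1},a_i[\ .
\end{equation}
The second is the FKG inequality for densities \cite{KR}. If a probability density $q$ on a product of intervals satisfies $q(u\vee u')\,q(u\wedge u')\ge q(u)\,q(u')$, then any two bounded increasing functions are nonnegatively correlated. Its use for ordered particles with Vandermonde interaction is a familiar device for $\beta$-ensembles.

\begin{lemma}\label{assoc}
Let $A:=U^*e^xU$. For each upper left square block of $A$, the vector of the ordered logarithms of its eigenvalues is associated. The same holds for the Schur complement of each such block.
\end{lemma}

\begin{proof}
By continuity we may assume that the $x_i$ are distinct. Let $z^{(r)}$ be the vector belonging to the block of size $r$. We use downward induction on $r$, starting from the constant vector $z^{(n)}$.

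Given $z^{(r+1)}$, the block of size $r+1$ has the law of $V^*e^{z^{(r+1)}}V$. So the eigenvalues of the block of size $r$ have the conditional density (\ref{DA}), and in particular they are almost surely distinct. The mixed second derivatives of the logarithm of this density are $(u_i-u_l)^{-2}>0$, which implies the FKG condition. For continuous increasing $f_1,f_2$ we thus have
$$\Cov\bigl(f_1(z^{(r)}),f_2(z^{(r)})\mid z^{(r+1)}\bigr)\ge0 .$$
For fixed $V$, the eigenvalues of the $r\times r$ block of $V^*e^zV$ increase with $z$ by the minimax principle. Hence the conditional expectations $\E(f_i(z^{(r)})\mid z^{(r+1)})$ are continuous increasing functions of $z^{(r+1)}$, and their covariance is nonnegative by induction. The formula of total covariance now shows that $z^{(r)}$ is associated.

The inverse of a Schur complement is a lower right block of $A^{-1}=U^*e^{-x}U$. By invariance, this block has the same law as the upper left block of the same size, so the first part applies to it. Finally, the map $(z_1,\ldots,z_r)\mapsto(-z_r,\ldots,-z_1)$ reverses the coordinatewise order, and therefore preserves association.
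\end{proof}

\begin{thebibliography}{HGCB}

\bibitem[A]{A} A. Ahn, Extremal singular values of random matrix products and Brownian motion on $GL(N,\mathbb C)$. arXiv:2201.11809.

\bibitem[ABK]{ABK} G. Akemann, Z. Burda, M. Kieburg, From integrable to chaotic systems: universal local statistics of Lyapunov exponents. \emph{EPL} 126 (2019), 40001.

\bibitem[CSXZ]{CSXZ} Z.-J. Cai, Q.-M. Shao, H. Xiao, Z.-S. Zhang, Berry--Esseen bounds for products of random matrices under a $2+\delta$ polynomial moment. arXiv:2610.33342.

\bibitem[CDMP]{CDMP} C. Cuny, J. Dedecker, F. Merlev\`ede, M. Peligrad, Berry--Esseen type bounds for the left random walk on $GL_d(\mathbb R)$ under polynomial moment conditions. \emph{Ann. Probab.} 51 (2023).

\bibitem[D]{D} Q. Dong, Lyapunov exponents for products of truncated orthogonal matrices. arXiv:2505.04928.

\bibitem[Fe]{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

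\bibitem[F1]{F1} P.J. Forrester, \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.

\bibitem[F2]{F2} P.J. Forrester, Lyapunov exponents for products of complex Gaussian random matrices. arXiv:1206.2001.

\bibitem[HM]{HM} U. Haagerup, S. M\"oller, The law of large numbers for the free multiplicative convolution. In: \emph{Operator Algebra and Dynamics}, Springer, 2013.

\bibitem[HGCB]{HGCB} N. Haas, F. Gatine, A.M. Cosse, Z. Bouraoui, Why deep Jacobian spectra separate: depth-induced scaling and singular-vector alignment. arXiv:2602.12384.

\bibitem[HP]{HP} B. Hanin, G. Paouris, Non-asymptotic results for singular values of Gaussian matrix products. arXiv:2005.08899.

\bibitem[Ka]{Ka} V. Kargin, On the largest Lyapunov exponent for products of Gaussian matrices. \emph{J. Stat. Phys.} 157 (2014), 70--83.

\bibitem[KR]{KR} S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.} 10 (1980), 467--498.

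\bibitem[LWW]{LWW} D.-Z. Liu, D. Wang, Y. Wang, Lyapunov exponent, universality and phase transition for products of random matrices. \emph{Comm. Math. Phys.} 399 (2023).

\bibitem[Ne]{Ne} Yu.A. Neretin, Rayleigh triangles and non-matrix interpolation of matrix beta integrals. \emph{Sb. Math.} 194 (2003), 515--540.

\bibitem[N]{N} C.M. Newman, The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm. Math. Phys.} 103 (1986), 121--126.

\bibitem[Re]{Re} N.K. Reddy, Equality of Lyapunov and stability exponents for products of isotropic random matrices. arXiv:1601.02888.

\bibitem[V1]{V1} M. Voit, Uniform oscillatory behavior of spherical functions of $GL_n/U_n$ at the identity and a central limit theorem. arXiv:1205.4866.

\bibitem[V2]{V2} M. Voit, Dispersion and limit theorems for random walks associated with hypergeometric functions of type BC. arXiv:1506.04925.

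\end{thebibliography}

\end{document}
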